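# Sharp Quadrature Limits for Learning Orthonormal Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Kamkari, Nabizadeh and Solomon learn an orthonormal basis by rotating the Fourier basis along a path with finite-rank generators. They compute the rotation on $D$ random quadrature nodes, redrawn at every iteration to prevent overfitting. We determine, up to constants, how much this safeguard can guarantee. Consider $n$ basis functions on the cube, with $D\gtrsim n\log 2n$, and paths of length at most $B$, where $B\ge1$ and length measures the pointwise size of the generator. For stratified or i.i.d. nodes, the worst-case average singular value of the quadrature error has order $\min\{1,B/\sqrt{nD}\}$. For i.i.d. nodes, the worst-case mean squared error per function has order $\min\{1,B/D+B^2/(nD)\}$. Rank-2 paths attain both lower bounds against every equal-weight rule with distinct nodes that keeps the reference functions nearly orthonormal. At the critical length $\sqrt{nD}$, a path can equal one rotation in function space while imitating another on almost every fresh set of nodes. In particular, for bounded data and large $D$, a path of length $O(\sqrt D)$ can bring the resampled PCA objective within any fixed tolerance of the function-space optimum while its function-space operator is exactly the identity. These are worst-case results, and our examples use many small steps and rapidly oscillating generators.

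## 1 Introduction

A basis for a function space is useful because it can be evaluated at any resolution. A learned basis, however, is trained through finitely many point evaluations. Its value depends on whether the object seen in training resembles the one that the same parameters define in function space.

Kamkari, Nabizadeh and Solomon [1] represent a basis as the endpoint of a path of rotations starting from the Fourier basis. They prove that paths with rank-2 generators have endpoints dense in the Hilbert–Schmidt orthogonal group $\mathcal{SO}(HS)$, and they note that exploiting this expressiveness can require long paths. Their algorithm replaces every inner product by an average over $D$ stratified nodes. The nodes stay fixed along a path and are redrawn before the next solve. This leads to our question:

> *How long can the path be before freshly drawn nodes stop telling us which basis it represents?*

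A stability argument for one function at a time certifies lengths up to $\sqrt D$. That is unsatisfactory, since moving $n$ basis functions by a constant distance requires length at least of order $n$. The argument would therefore ask for $D\gtrsim n^2$ nodes.

We show that the critical length for the average error over $n$ functions is $\sqrt{nD}$. Thus about $n\log n$ nodes suffice for paths of length $O(n)$. At the critical length, the training computation and the function-space basis can be prescribed separately.

For the Fourier basis on the cube and $D\gtrsim n\log 2n$, we prove: (i) matching upper and lower bounds on the worst-case quadrature error, in nuclear norm for stratified and i.i.d. nodes and in mean square for i.i.d. nodes; (ii) the same lower bounds for every equal-weight rule with distinct nodes that nearly preserves the reference Gram matrix; (iii) a construction that equals one given path in function space and imitates another on the first $n$ sampled functions, provided both have length small compared with $D$; and (iv) that, for bounded data, $\sqrt D$ is the critical length for the PCA objective of [1].

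## 2 Related Work

**Quadrature in neural training.** Rivera et al. [2] show that neural PDE solvers can overfit a fixed quadrature rule, and they include Monte Carlo integration among the remedies. Our examples survive resampling because the model itself integrates against the nodes. Random-sign bump functions, which we use as auxiliary directions, are a classical source of integration lower bounds [3]. Sampling lower bounds for neural network classes appear in [4]. The theorems of [1] concern exact inner products and do not estimate quadrature error.

**Sampled operators and flows.** Koltchinskii and Giné [5] study the spectrum of one sampled integral operator. Closer to our setting are the convergence theorems for neural ODEs on sampled graphs [6, 7]. They cover nonlinear dynamics on a fixed time horizon, and the stability estimates in [6] use Grönwall's inequality. We treat linear orthogonal dynamics and find the joint dependence on length, resolution and number of functions. We know of no earlier matching bounds for this problem. Our mean-square upper bound uses the leave-one-out principle of algorithmic stability [8].

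**Quantum search.** Several of our ideas come from quantum computation and control. The nuclear-norm upper bound is a matrix version of the hybrid argument [9]. Our examples amplify small overlaps, as Grover's algorithm does [10], and $\sqrt{nD}$ is also the query scale for finding $n$ marked items among $D$ [11]. Draining into fresh directions is inspired by damped search [12], and averaging over a full turn comes from [13]. We use no theorem from these works.

## 3 Mathematical Preliminaries

**Function spaces.** Let $\Omega=[0,1]^d$, let $\mu$ be Lebesgue measure, and let $H=L^2(\mu)$. The real Fourier basis $\{\varphi_i\}$ satisfies $|\varphi_i|\le\Lambda:=2^{d/2}$. Put $\varphi=(\varphi_1,\dots,\varphi_n)^\top$ and write $\rho(f)=\int f\,d\rho$.

We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The constants $c,C>0$, and those in $O(\cdot)$ and $\asymp$, depend only on $d$ unless stated otherwise.

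**Paths.** A *step* is a kernel
$$K_\ell[x,y]=u_\ell(x)^\top S_\ell\,u_\ell(y),$$
where $u_\ell:\Omega\to\mathbb R^r$ is continuous and $S_\ell$ is skew-symmetric. In [1], $u_\ell=U_\theta(t,\cdot)$ and $S_\ell=\Delta t\,(M_\theta(t)-M_\theta(t)^\top)$. A *path* is a finite list of steps, and its *length* is
$$B=\sum_{\ell=1}^L\beta_\ell,\qquad \beta_\ell=\|S_\ell\|\,\sup_x|u_\ell(x)|^2 .$$
A path has *rank 2* if $r=2$ in every step.

For a finite positive measure $\rho$, set $K_\ell^\rho f(x)=\int K_\ell[x,y]f(y)\,\rho(dy)$. A *$\rho$-trajectory* is a solution of the Cayley recursion
$$f_\ell-f_{\ell-1}=K_\ell^\rho\bar f_\ell,\qquad \bar f_\ell=\tfrac12(f_{\ell-1}+f_\ell). \tag{1}$$
This is uniquely solvable in $C(\Omega)$, forward and backward. Indeed, $K_\ell^\rho$ has finite rank, and $f=\pm\frac12K_\ell^\rho f$ forces $\rho(f^2)=0$ and then $f=0$.

Trajectories preserve $\rho$-inner products. Vector-valued functions evolve componentwise. Reversing a path and negating its steps inverts it for every $\rho$. The choice $\rho=\mu$ defines the *function-space operator* $Q$ on $H$.

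**Quadrature.** A *rule* is the law of $D$ almost surely distinct nodes $x_1,\dots,x_D$, used with equal weights: $\nu=\frac1D\sum_j\delta_{x_j}$. The *i.i.d. rule* draws the nodes from $\mu$. A *stratified rule* draws one independent uniform node from each of $D$ cells of equal measure partitioning $\Omega$. A path may depend on the rule, but not on the draw.

Write $\hat f$ for the matrix with rows $f(x_j)^\top/\sqrt D$. On the nodes, a $\nu$-trajectory evolves by
$$\hat Q=\prod_{\ell=L}^{1}(I-\tfrac12\hat K_\ell)^{-1}(I+\tfrac12\hat K_\ell),\qquad \hat K_\ell=\hat u_\ell S_\ell\hat u_\ell^\top .$$
This is the integrator of [1]. Each factor differs from $I$ by at most $\|\hat K_\ell\|_*\le\beta_\ell$ in nuclear norm, and the same holds in $H$. Telescoping gives
$$\|\hat Q-I\|_*\le B,\qquad \|Q-I\|_*\le B. \tag{2}$$
In particular, $\sum_i\|Q\varphi_i-\varphi_i\|_H^2\le2B$, so moving $n$ functions by a constant distance requires $B\gtrsim n$.

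**Error.** Put $\Phi=\hat\varphi$ and $G=\Phi^\top\Phi$. The *quadrature error* is
$$\Delta=\hat Q\Phi-\widehat{Q\varphi}\ \in\mathbb R^{D\times n}.$$
Thus $\|\Delta\|_F^2/n$ is the mean squared error per basis function, and $\|\Delta\|_*/n$ is the average singular value of the error.

A rule is *$(\eta,\delta)$-accurate* if $\mathbb P(\|G-I\|>\eta)\le\delta$. For i.i.d. and stratified nodes, $G$ has mean $I$ and is a sum of independent positive semidefinite matrices of norm at most $\Lambda^2n/D$. The matrix Chernoff inequalities [14, Theorem 5.1.1] give, for $0<\eta<1$,
$$\mathbb P(\|G-I\|>\eta)\le2n\,e^{-\eta^2D/(3\Lambda^2n)},\qquad \kappa^2:=\mathbb E\|G\|\le2+\frac{\Lambda^2n\log n}{D}. \tag{3}$$

## 4 Quadrature Theory of Orthogonal Paths

For one function, the scale $\sqrt D$ is easy to see. Take $d=1$ and rotate the plane of $1$ and $\sqrt2\cos2\pi x$ through $N$ full turns, using very small steps. In $H$ the result is the identity. On the nodes, the angle tends to $2\pi N\sqrt{\det G}$, where $G$ is the sampled Gram matrix of this pair. For i.i.d. nodes the determinant fluctuates by about $D^{-1/2}$, so about $\sqrt D$ turns produce a visible error.

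Our first theorem shows that corrupting $n$ functions costs a further factor of exactly $\sqrt n$, up to constants.

**Theorem 1 (Worst-Case Quadrature Error).** *Let $B\ge1$ and $D\ge Cn\log2n$. The suprema below run over all paths, of any rank, with length at most $B$.*

*(a) For stratified or i.i.d. nodes,*
$$\sup\ \frac{\mathbb E\|\Delta\|_*}{n}\asymp\min\Big\{1,\frac{B}{\sqrt{nD}}\Big\}.$$

*(b) For i.i.d. nodes,*
$$\sup\ \frac{\mathbb E\|\Delta\|_F^2}{n}\asymp\min\Big\{1,\frac BD+\frac{B^2}{nD}\Big\}.$$
*For stratified nodes, this supremum is at most $C\min\{1,B/\sqrt{nD}\}$.*

*(c) The lower bounds in both displays hold for every $(c,\frac12)$-accurate rule, including the stratified and i.i.d. rules. They are attained by rank-2 paths with $Q\varphi_i=\varphi_i$ for all $i\le n$.*

*Proof sketch.* Each step contributes an error of expected nuclear norm at most $\beta_\ell\sqrt{n/D}$, and later steps do not amplify it. For (b), we write the squared error as a sum of covariances and compute exactly the effect of deleting one node.

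For (c), we spin two auxiliary subspaces through full turns. They are orthogonal in $H$, but their samples overlap by about $\sqrt{n/D}$. A turn costs length $O(n)$, and $\sqrt{D/n}$ turns amplify the overlap to a constant. Appendix A contains the full proof. ∎

For either sampler and either error measure, the worst-case error therefore tends to zero exactly when $B=o(\sqrt{nD})$. Choosing another accurate equal-weight rule cannot extend this range.

## 5 Variational Problems: What Resampling Can Certify

One might hope that a large quadrature error would show up as noise in the training loss. The next theorem shows that the error can instead be controlled, so that almost every draw reports the same wrong basis.

**Theorem 2 (One Path, Two Bases).** *Let $0<\varepsilon\le\frac14$. Let $\mathcal P_0,\mathcal P_1$ be paths with lengths $B_0,B_1$, operators $Q_0,Q_1$ and sampled matrices $\hat Q_0,\hat Q_1$. Suppose the rule is $(c\varepsilon,\varepsilon)$-accurate and*
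$$D\ge C\varepsilon^{-2}\big(B_0+B_1+n\log^3(1/\varepsilon)\big).$$
*Then there is a path of length at most*
$$B_0+2B_1+C\sqrt{nD}\,\log^{3/2}(1/\varepsilon)$$
*such that*
$$Q=Q_0\ \text{ on all of }H,\qquad \mathbb P\big(\|(\hat Q-\hat Q_1)\Phi\|\le\varepsilon\big)\ge1-3\varepsilon .$$
*The path has rank 2 if $\mathcal P_0$ and $\mathcal P_1$ do.*

*Proof sketch.* Repeating the amplification with fresh auxiliary directions moves the sampled functions into storage, through a loop that is the identity in $H$. While they are stored, we apply a correction that barely affects them. We then retrieve them and run $\mathcal P_1$. Appendix B contains the full proof. ∎

**PCA in function space.** Let $X$ be a jointly measurable random function with $|X|\le1$, independent of the nodes. Let $p$ be a probability distribution on indices. The objective of [1] and the expectation of its resampled estimate are
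$$\mathcal J=\sum_ip(i)\,\mathbb E\langle X,Q\varphi_i\rangle_H^2,\qquad \hat{\mathcal J}=\sum_ip(i)\,\mathbb E\big(\hat X^\top\hat Q\hat\varphi_i\big)^2 .$$
Let $\mathcal J^\star$ be the supremum of $\mathcal J$ over $\mathcal{SO}(HS)$, the set of exponentials of skew-adjoint Hilbert–Schmidt operators.

**Corollary 3.** *Use stratified or i.i.d. nodes.*

*(a) Every path of length $B$ satisfies $|\hat{\mathcal J}-\mathcal J|\le2(1+B)/\sqrt D$.*

*(b) For each $\varepsilon>0$ there is $C'=C'(d,p,\varepsilon)$ such that, for all sufficiently large $D$, some rank-2 path of length at most $C'\sqrt D$ satisfies*
$$|\hat{\mathcal J}-\mathcal J^\star|\le\varepsilon\qquad\text{and}\qquad Q=I .$$

The proof is in Appendix B. In (b), the function-space basis is the unchanged Fourier basis. Measuring the objective on fresh data and fresh nodes from the same rule does not reveal this, because $\hat{\mathcal J}$ already averages over both.

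## 6 Conclusions, Limitations, & Future Work

Rank-2 paths are expressive enough to distinguish a quadrature rule from the measure it approximates. Resampling controls the average error over $n$ basis functions, uniformly over paths, precisely up to the scale $\sqrt{nD}$. The length $B$ is therefore a natural quantity to monitor or penalize.

Our lower bounds constrain length only. The examples use many small steps on a fixed time grid, and their generators are continuous but rapidly oscillating. We do not bound the network size needed to represent them, and we do not claim that training finds them or that they occur in the experiments of [1]. Rules with unequal weights, and rules adapted to the path, are not covered.

For stratified nodes we determine the nuclear-norm error and the mean-square threshold. Whether the finer formula of Theorem 1(b) also holds for them remains open.

## Appendix A: Proof of Theorem 1

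### A.1 Upper bounds

**Lemma 4.** *For all $n,D$ and every path of length $B$, stratified and i.i.d. nodes satisfy*
$$\big(\mathbb E\|\Delta\|_*^2\big)^{1/2}\le B\sqrt{n/D},\qquad \mathbb E\|\Delta\|_F^2\le2\kappa B\sqrt{n/D}. \tag{4}$$
*For i.i.d. nodes, in addition,*
$$\mathbb E\|\Delta\|_F^2\le\frac{2(\Lambda nB+\kappa B^2)}{D}. \tag{5}$$

*Proof.* Discard zero steps and rescale so that $\sup|u_\ell|=1$. Put $w_\ell=S_\ell^\top u_\ell$. Then $|w_\ell|\le\beta_\ell$ and, for vector-valued $f$,
$$(K_\ell^\rho f)(x)=\rho(u_\ell f^\top)^\top w_\ell(x).$$

Let $f_\ell$ and $g_\ell$ be the $\mu$- and $\nu$-trajectories starting at $\varphi$. The first is deterministic, and convexity gives $\mu(\bar f_\ell\bar f_\ell^\top)\preceq I$. Define
$$Z_\ell=(\nu-\mu)(u_\ell\bar f_\ell^\top).$$
The nodes are independent and their laws average to $\mu$, so
$$\mathbb E\|Z_\ell\|_F^2\le D^{-1}\mu(|u_\ell|^2|\bar f_\ell|^2)\le n/D. \tag{6}$$

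**Nuclear norm.** The matrices $\Delta_\ell=\hat g_\ell-\hat f_\ell$ satisfy $\Delta_0=0$, $\Delta_L=\Delta$ and
$$(I-\tfrac12\hat K_\ell)\Delta_\ell=(I+\tfrac12\hat K_\ell)\Delta_{\ell-1}+\hat w_\ell Z_\ell .$$
Since $\|(I-\frac12\hat K_\ell)^{-1}\|\le1$ and $\|\hat w_\ell\|_F\le\beta_\ell$, we have
$$\|\Delta_\ell\|_*\le\|\Delta_{\ell-1}\|_*+\beta_\ell\|Z_\ell\|_F .$$
Minkowski's inequality and (6) give the first bound in (4).

**A covariance identity.** Midpoints obey the product rule
$$a_\ell b_\ell-a_{\ell-1}b_{\ell-1}=(a_\ell-a_{\ell-1})\bar b_\ell+\bar a_\ell(b_\ell-b_{\ell-1}).$$
Put $\Theta_\ell=\nu(w_\ell\bar g_\ell^\top)$. By (1) and skew-symmetry,
$$\nu(g_\ell\cdot f_\ell)-\nu(g_{\ell-1}\cdot f_{\ell-1})=-\nu\big(\bar g_\ell\cdot(K_\ell^\nu-K_\ell^\mu)\bar f_\ell\big)=-\langle\Theta_\ell,Z_\ell\rangle_F .$$
Each of $\nu(|g_L|^2)$, $\nu(|f_L|^2)$ and $\nu(g_0\cdot f_0)$ has expectation $n$. Hence
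$$\mathbb E\|\Delta\|_F^2=2\sum_\ell\mathbb E\langle\Theta_\ell,Z_\ell\rangle_F. \tag{7}$$
Because $\nu(\bar g_\ell\bar g_\ell^\top)\preceq G$, we have $\|\Theta_\ell\|_F\le\beta_\ell\|G\|^{1/2}$. Cauchy–Schwarz and (6) give the second bound in (4).

**Deleting a node.** Now let the nodes be i.i.d. Put $\nu'=\nu-\delta_{x_1}/D$, and let $g'_s$ be the $\nu'$-trajectory starting at $\varphi$. Fix $\ell$ and set
$$h=u_\ell(x_1)\bar f_\ell(x_1)^\top-\mu(u_\ell\bar f_\ell^\top).$$
By symmetry of the nodes, $\mathbb E\langle\Theta_\ell,Z_\ell\rangle_F=\mathbb E\langle\Theta_\ell,h\rangle_F$. Since $h$ is centered and independent of $\nu'$, this is the average over $t\in\{\ell-1,\ell\}$ of $\mathbb E\langle R_t,h\rangle_F$, where
$$R_t=\nu(w_\ell g_t^\top)-\nu'(w_\ell g_t'^\top).$$

Fix $t$, and let $z_0,\dots,z_t$ be the $\nu$-trajectory with terminal value $z_t=w_\ell$. Then $\nu(z_sg_s^\top)$ does not depend on $s$. By the product rule and skew-symmetry, the increment of $\nu'(z_sg_s'^\top)$ at step $s$ is
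$$\nu'\big((K_s^\nu\bar z_s)\bar g_s'^\top\big)+\nu'\big(\bar z_s(K_s^{\nu'}\bar g_s')^\top\big)=-(\nu-\nu')\big(\bar z_s(K_s^{\nu'}\bar g_s')^\top\big).$$
With $Y_s=\nu'(u_s\bar g_s'^\top)$, summation gives
$$D\,R_t=z_0(x_1)\varphi(x_1)^\top+\sum_{s\le t}\bar z_s(x_1)\,w_s(x_1)^\top Y_s. \tag{8}$$

The two random factors in this sum are controlled in different ways. The function $z_s$ depends symmetrically on all the nodes, so
$$\mathbb E|z_s(x_1)|^2=\mathbb E\,\nu(|z_s|^2)=\mathbb E\,\nu(|w_\ell|^2)\le\beta_\ell^2 .$$
The same bound holds for $\bar z_s$. The matrix $Y_s$ is independent of $x_1$, and $\|Y_s\|_F^2\le\|G\|$ because $\nu'\le\nu$. Bounding a conditional variance by a second moment gives
$$\mathbb E\|hY_s^\top\|_F^2\le\mathbb E\,\mu(|Y_s\bar f_\ell|^2)\le\mathbb E\|Y_s\|_F^2\le\kappa^2 .$$
Finally, $\mathbb E|h\varphi(x_1)|^2\le\Lambda^2n\,\mathbb E\|h\|_F^2\le\Lambda^2n^2$.

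Pair (8) with $h$ and apply Cauchy–Schwarz to each term:
$$D\,|\mathbb E\langle R_t,h\rangle_F|\le\beta_\ell\Lambda n+\sum_{s\le t}\beta_\ell\beta_s\kappa\le\beta_\ell(\Lambda n+\kappa B).$$
Substituting into (7) proves (5). ∎

For these two rules we also have $\mathbb E\|\Delta\|_F^2\le4n$, and hence $\mathbb E\|\Delta\|_*\le2n$. Together with (3) and Lemma 4, this proves all the upper bounds in Theorem 1.

### A.2 Reduction to sign matrices

A *sign matrix* has $D$ rows and independent uniform entries $\pm D^{-1/2}$.

Take symbols $\xi_1,\dots,\xi_k$ for auxiliary functions. A *block* is an expression
$$\exp\Big(\theta\sum_{i=1}^q(b_i\otimes a_i-a_i\otimes b_i)\Big),$$
where the $a_i,b_i$ are $2q$ distinct members of $\varphi_1,\dots,\varphi_n,\xi_1,\dots,\xi_k$. Its *cost* is $|\theta|q$. A *program* is a finite product of blocks and fixed paths.

The *ideal matrix* of a program is obtained by replacing each $\varphi_i$ by $\hat\varphi_i$, each fixed path by its sampled matrix, and the $\xi_i$ by the columns of a sign matrix independent of the nodes.

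**Lemma 5.** *Fix a rule, a program and $\delta>0$. There are random continuous functions $\xi_i$ and a corresponding random path, independent of the nodes, with the following properties.*

1. *The family $\varphi_1,\dots,\varphi_n,\xi_1,\dots,\xi_k$ is orthonormal in $H$, and $Q$ equals the program evaluated on this family.*
2. *Each block is implemented by rank-2 steps of total length at most $C$ times its cost.*
3. *Under a suitable coupling, $\hat Q$ is within $\delta$ of the ideal matrix in operator norm, with probability at least $1-\delta$.*

*Proof.* For small $h>0$, choose a continuous $\chi_h:\mathbb R^d\to[0,1]$ supported in $[0,1]^d$ and equal to $1$ on $[h,1-h]^d$. Take a uniform shift $\tau\in[0,1]^d$ and independent signs $\epsilon_{i,z}$, and set
$$s_i(x)=\sum_{z\in\mathbb Z^d}\epsilon_{i,z}\,\chi_h(x/h-\tau-z).$$

With probability tending to one as $h\to0$, the nodes lie in distinct grid cells and at points where the bump equals $1$. This event depends only on $\tau$ and the nodes. Conditionally on such $\tau$ and nodes, the $\hat s_i$ form a sign matrix. Off this event, use fresh signs. This defines a sign matrix independent of the nodes.

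We have $\mu(s_i^2)\to1$. The products $\mu(s_is_j)$ for $i\ne j$, and all $\mu(s_i\varphi_j)$, are centered with variance $O(h^d)$. Gram–Schmidt applied to $\varphi_1,\dots,\varphi_n,s_1,\dots,s_k$ therefore gives functions $\xi_i$ with $\sup|\xi_i-s_i|\to0$ in probability. If it fails, or if some $\sup|\xi_i|>2$, use $\varphi_{n+1},\dots,\varphi_{n+k}$ instead.

Implement a block by $L'$ sweeps through its pairs, using the step
$$2\tan\!\big(\theta/(2L')\big)\,(b_i\otimes a_i-a_i\otimes b_i).$$
In $H$ this step rotates its plane by exactly $\theta/L'$. The planes are orthogonal, so the product equals the block. For large $L'$ the total length is at most $C|\theta|q$.

On the nodes, the step is $I+\frac{\theta}{L'}(\hat b_i\hat a_i^\top-\hat a_i\hat b_i^\top)+O(\theta^2/L'^2)$. All these vectors are uniformly bounded, so the Lie product formula gives uniform convergence to the exponential of the sampled generator. Take $h$ small and $L'$ large. ∎

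By Fubini's theorem, any lower bound on the probability of an event for this random path also holds for one deterministic realization. Since $\delta$ is arbitrary, it suffices to analyze ideal matrices.

We use two standard estimates.

**(R1)** [15, Theorem 4.6.1] Suppose $Z$ has $b$ independent, centered, isotropic rows in $\mathbb R^k$, with subgaussian norms bounded by an absolute constant. For $k\le t\le b$, with probability at least $1-2e^{-t}$,
$$\|Z^\top Z/b-I\|\le C\sqrt{t/b}.$$

**(R2)** Suppose $\Xi$ is a sign matrix with $k$ columns and $M$ is fixed. For $t\ge k$, with probability at least $1-2e^{-t}$,
$$\|M\Xi\|\le C\big(\|M\|_F+\sqrt t\,\|M\|\big)/\sqrt D .$$

To obtain (R2), fix a unit vector $a$. The coordinates of $\sqrt D\,\Xi a$ are independent, centered and subgaussian, with variance one. By [15, Theorem 6.3.2], $\sqrt D\,|M\Xi a|-\|M\|_F$ has subgaussian norm at most $C\|M\|$. Take a union bound over a $\frac12$-net of size at most $5^k$.

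### A.3 Amplifying the sampled overlap

Write $J$ for a block-diagonal matrix, of the size required, with blocks $\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. Let $m$ be even. Let $A$ and $V$ be independent sign matrices with $m$ and $\lambda m$ columns. Put
$$\Xi=[A\ \ V],\qquad \sigma=\sqrt{m/D},\qquad W=\exp(2\pi N\,\Xi J\Xi^\top).$$
For integer $N\ge1$, this is the ideal matrix of a block of cost $\pi N(\lambda+1)m$. That block is **exactly the identity in $H$**. Let $\Pi$ be the orthogonal projection onto $\operatorname{ran}A$.

**Lemma 6.** *There are absolute constants $\lambda\in\mathbb N$ and $c_0\in(0,1)$ with the following property. If $1\le N\le c_0/\sigma$, then with probability at least $1-6e^{-m}$,*
$$\|\Xi^\top\Xi-I\|\le C\sigma\le\tfrac12,\qquad \|W-I\|\le CN\sigma,$$
*and*
$$|(I-\Pi)Wy|\ge\tfrac12N\sigma|y|\qquad\text{for every }y\in\operatorname{ran}A. \tag{9}$$

*Proof.* By (R1), $A^\top A\succeq\frac12I$ except with probability $2e^{-m}$, provided $c_0$ is small. Condition on such an $A$ and consider
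$$\Gamma=JV^\top A+V^\top AJ .$$
If $v_j$ are the columns of $V$, row $2j-1$ of $\Gamma$ is $-v_{2j}^\top A+v_{2j-1}^\top AJ$. These $\lambda m/2$ rows are independent and centered, with covariance
$$D^{-1}\big(A^\top A+J^\top A^\top AJ\big)\succeq D^{-1}I .$$
After whitening, their one-dimensional marginals are sums of independent signs with total variance one. Hence (R1) applies. Taking $t=m$ and a large constant $\lambda\ge4$, we obtain
$$\Gamma^\top\Gamma\succeq\frac{\lambda m}{4D}I\succeq\sigma^2I, \tag{10}$$
except with probability $2e^{-m}$.

Fix this $\lambda$ and put $E=\Xi^\top\Xi-I$. A further use of (R1), with $t=(\lambda+1)m$ and $c_0$ small, gives $\|E\|\le C\sigma\le\frac12$, except with probability $2e^{-m}$.

We have $W\Xi=\Xi F$, where $F=\exp(2\pi NJ(I+E))$. Duhamel's formula and $e^{tJ}=I\cos t+J\sin t$ give
$$e^{2\pi J(I+E)}=I+\int_0^{2\pi}e^{-tJ}JE\,e^{tJ}\,dt+O(\sigma^2)=I+\pi(JE+EJ)+O(\sigma^2).$$
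Since $N\sigma\le c_0$, taking the $N$th power gives
$$F=I+\pi N(JE+EJ)+O(N^2\sigma^2). \tag{11}$$
The singular values of $\Xi$ lie in $[1/\sqrt2,\sqrt2]$, and $W$ fixes $(\operatorname{ran}\Xi)^\perp$. Hence $\|W-I\|\le CN\sigma$.

The lower-left block of $JE+EJ$ is $\Gamma$. For $y=Aa$, write $Wy=Aa'+Vb$. By (10) and (11), for small $c_0$,
$$|b|\ge(\pi N\sigma-CN^2\sigma^2)|a|\ge N\sigma|a|.$$
The distance from $Wy$ to $\operatorname{ran}A$ is at least $|b|/\sqrt2$, while $|y|\le\sqrt2|a|$. This proves (9). ∎

We also need to load the reference functions into $A$. For $m\ge n$, let $A_n$ be the first $n$ columns of $A$ and put
$$P=\exp\big(\tfrac\pi2(A_n\Phi^\top-\Phi A_n^\top)\big).$$
This block has cost $\pi n/2$.

**Lemma 7.** *Let $n\le m\le D$, and condition on nodes with $\|G-I\|\le\eta\le\frac12$. With probability at least $1-4e^{-m}$,*
$$\|P\Phi-A_n\|\le C(\eta+\sigma).$$

*Proof.* By (R1) and (R2) with $t=m$, both $\|A^\top A-I\|$ and $\|\Phi^\top A\|$ are $O(\sigma)$ with this probability. Thus $\Psi=[\Phi\ \ A_n]$ has Gram matrix $I+O(\eta+\sigma)$. With $J'=\begin{pmatrix}0&-I\\I&0\end{pmatrix}$,
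$$P\Psi=\Psi\exp\big(\tfrac\pi2J'\Psi^\top\Psi\big)=\Psi J'+O(\eta+\sigma).$$
The first $n$ columns of $\Psi J'$ are $A_n$. ∎

### A.4 Lower bounds

Both programs below fix $\varphi_1,\dots,\varphi_n$ in $H$, so $\Delta=(\hat Q-I)\Phi$. We condition on nodes with $\|G-I\|\le\eta$, where $\eta$ is a small constant. This event has probability at least $\frac12$.

**Long paths.** Take $m=10n$ and the program $P^{-1}WP$, which is the identity in $H$. By Lemma 5, its realized length is at most $C_1nN$ for a constant $C_1\ge1$. If $B\ge C_1n$, choose
$$N=\min\big\{\lfloor B/(C_1n)\rfloor,\ \lfloor c_0/\sigma\rfloor\big\}.$$
Then $N\ge1$, because $D/n$ is large.

Lemmas 6 and 7 hold together with conditional probability at least $1-10e^{-10}$. On that event, every unit vector $a\in\mathbb R^n$ satisfies
$$|\Delta a|=|(W-I)P\Phi a|\ge\frac{N\sigma}{2\sqrt2}-CN\sigma(\eta+\sigma)\ge\frac{N\sigma}{4}.$$
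All $n$ singular values of $\Delta$ are therefore at least $c\min\{1,B/\sqrt{nD}\}$. This gives both lower bounds, since $B/D\le B^2/(nD)$ in this range.

**Short paths.** Suppose $1\le B<C_1n$. Take a sign matrix $V$ with $m=2\lceil B\rceil$ columns and the single block $e^K$, where $K=\theta VJV^\top$. Choose the constant $\theta\in(0,\frac12]$ small enough that the realized length is at most $B$.

If $\|V^\top V-I\|\le\frac12$, then $\|K\|\le1$, and the spectral theorem gives
$$|(e^K-I)y|\ge\tfrac12|Ky|\ge\tfrac\theta3|V^\top y| .$$
The singular values of $\Delta$ then dominate $\theta/3$ times those of $Z=V^\top\Phi$.

Each entry of $Z$ is a weighted sum of signs, so its fourth moment is at most three times its squared variance. Consequently,
$$\mathbb E\|Z\|_F^2=\frac{m\operatorname{tr}G}{D}\ge\frac{mn}{2D},\qquad \mathbb E\|Z\|_F^4\le3\big(\mathbb E\|Z\|_F^2\big)^2 .$$
By Paley–Zygmund, $\|Z\|_F^2\ge mn/(4D)$ with probability at least $1/12$.

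Apply (R1) and (R2) with $t=m+6=O(n)$. Except with probability $1/100$, we have $\|V^\top V-I\|\le\frac12$ and $\|Z\|\le C\sqrt{n/D}$. Since $\|Z\|_*\ge\|Z\|_F^2/\|Z\|$, it follows that, with conditional probability at least $1/20$,
$$\frac{\|\Delta\|_F^2}{n}\ge\frac{cB}{D},\qquad \frac{\|\Delta\|_*}{n}\ge\frac{cB}{\sqrt{nD}} .$$
Here $B^2/(nD)\le C_1B/D$, so both lower bounds follow again.

Lemma 5 transfers the bounds to deterministic rank-2 paths. By (3), the stratified and i.i.d. rules are $(\eta,\frac12)$-accurate when $D\ge Cn\log2n$. This completes the proof of Theorem 1. ∎

## Appendix B: Prescribing Two Bases

### B.1 Proof of Theorem 2

Put $\gamma=(1-c_0^2/16)^{1/2}$, and let $c_1>0$ be a small constant fixed at the end. Choose an integer $R\asymp\log(1/\varepsilon)$ with $\gamma^R\le c_1\varepsilon$. Choose an even $m\ge n$ with $m\asymp n\log(1/\varepsilon)$ and $14R^2e^{-m}\le\varepsilon$.

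With $c$ small and $C$ large in the hypotheses, we have
$$\sigma\le c_0,\qquad R\sigma+\sqrt{(B_0+B_1)/D}\le c_1\varepsilon .$$
Moreover, $\|G-I\|\le\eta:=c_1\varepsilon$ except with probability $\varepsilon$.

**The program.** Take independent sign matrices $A,V_1,\dots,V_R$ of the sizes in Lemma 6. Let $W_q$ be the block built from $[A\ \ V_q]$ with $N=\lfloor c_0/\sigma\rfloor$. Define the program by its ideal matrix:
$$W=W_R\cdots W_1,\qquad T=P\hat Q_1^{-1}\hat Q_0P^{-1},\qquad \hat Q=\hat Q_1P^{-1}W^{-1}TWP. \tag{12}$$
In $H$, every $W_q$ is the identity, so the product collapses to $Q_0$.

The fixed paths contribute length $B_0+2B_1$. The blocks have total cost
$$O(n+RNm)=O\big(R\sqrt{mD}\big)=O\big(\sqrt{nD}\log^{3/2}(1/\varepsilon)\big).$$

**The good event.** By (2),
$$\|T-I\|_F^2=\|\hat Q_0-\hat Q_1\|_F^2\le2\|\hat Q_0-\hat Q_1\|_*\le2(B_0+B_1).$$
Also, $T$ depends only on $A$ and the nodes, so it is independent of every $V_q$.

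Apply Lemma 6 to each $[A\ \ V_q]$, Lemma 7 to $P$, (R1) to each $[V_q\ \ V_{q'}]$, and (R2) to each $(T-I)V_q$. Outside a further event of probability at most $14R^2e^{-m}\le\varepsilon$, the conclusions of both lemmas hold, and
$$\|V_q^\top V_{q'}\|\le C\sigma\quad(q\ne q'),\qquad \|(T-I)V_q\|\le C\Big(\sqrt{\tfrac{B_0+B_1}{D}}+\sigma\Big). \tag{13}$$

For $q\ne q'$, the projection of $V_q$ onto $\operatorname{ran}[A\ \ V_{q'}]$ then has norm $O(\sigma)$. Since $W_{q'}$ fixes the orthogonal complement of this range,
$$\|\Pi V_q\|\le C\sigma,\qquad \|(W_{q'}-I)V_q\|\le C\sigma. \tag{14}$$

**Moving the samples into storage.** Fix a unit vector $a\in\mathbb R^n$. Put $y_0=A_na$ and $y_q=\Pi W_qy_{q-1}$. Since $N\sigma\ge c_0/2$, inequality (9) and orthogonality of $W_q$ give
$$|y_q|\le\gamma|y_{q-1}|,\qquad\text{so}\qquad |y_q|\le\sqrt2\,\gamma^q .$$

Write $W_qy_{q-1}=Aa_q+V_qb_q$. Then $|b_q|\le\sqrt2|y_{q-1}|$, so $\sum_q|b_q|\le C$. By (14),
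$$W_qy_{q-1}=y_q+(I-\Pi)V_qb_q=y_q+V_qb_q+O(\sigma|b_q|).$$
Telescoping the second bound in (14) gives $W_R\cdots W_{q+1}V_q=V_q+O(R\sigma)$. Summing over $q$ and applying Lemma 7, we obtain
$$WP\Phi a=\sum_{q=1}^RV_qb_q+O(\eta+\gamma^R+R\sigma). \tag{15}$$

**Conclusion.** All the matrices in (12) are orthogonal. Hence (13) and (15) yield, uniformly over unit vectors $a$,
$$|(\hat Q-\hat Q_1)\Phi a|=|(T-I)WP\Phi a|\le C\Big(\eta+\gamma^R+R\sigma+\sqrt{\tfrac{B_0+B_1}{D}}\Big).$$
This constant $C$ does not depend on $c_1$. Choose $c_1$ so that the right side is at most $\varepsilon/2$.

For the ideal matrix, this bound holds with probability at least $1-2\varepsilon$, on an event where $\|\Phi\|\le\sqrt2$. Lemma 5 with $\delta=\varepsilon/4$, followed by Fubini's theorem, gives the required deterministic path. ∎

### B.2 Proof of Corollary 3

**(a)** For each $i$,
$$\hat X^\top\hat Q\hat\varphi_i-\langle X,Q\varphi_i\rangle_H=\hat X^\top\big(\hat Q\hat\varphi_i-\widehat{Q\varphi_i}\big)+(\nu-\mu)(X\,Q\varphi_i).$$
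Apply (4) to the single function $\varphi_i$. Since $|\hat X|\le1$, the first term on the right has root mean square at most $B/\sqrt D$. The second has root mean square at most $1/\sqrt D$.

Each of the two quantities on the left has root mean square at most $1$. Their second moments therefore differ by at most $2(1+B)/\sqrt D$. Sum against $p(i)$.

**(b)** Assume without loss of generality that $\varepsilon\le1$, and put $\varepsilon'=\varepsilon/(8\Lambda^2)$.

The objective $\mathcal J$ is continuous in operator norm. Truncating a Hilbert–Schmidt generator in the Fourier basis thus gives a rotation of a finite Fourier span with $\mathcal J^\star-\varepsilon'\le\mathcal J\le\mathcal J^\star$. This rotation is a finite product of planar rotations, and each planar rotation is a product of two Cayley steps. It is therefore realized by a rank-2 path $\mathcal P_1$ that does not depend on $D$.

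Choose $n$ with $\sum_{i>n}p(i)\le\varepsilon'$. For large $D$, inequality (3) lets us apply Theorem 2 with tolerance $\varepsilon'$ and with $\mathcal P_0$ empty. The resulting rank-2 path $\mathcal P$ has $Q=I$. Once $\sqrt D\ge B_1$, its length is at most $C'\sqrt D$.

Every sampled coefficient $\hat X^\top\hat Q\hat\varphi_i$ has absolute value at most $\Lambda$. Separating the good event of Theorem 2, its complement, and the indices $i>n$ gives
$$|\hat{\mathcal J}(\mathcal P)-\hat{\mathcal J}(\mathcal P_1)|\le2\Lambda\varepsilon'+3\Lambda^2\varepsilon'+\Lambda^2\varepsilon'\le6\Lambda^2\varepsilon' .$$
By (a), $|\hat{\mathcal J}(\mathcal P_1)-\mathcal J^\star|\le2\varepsilon'$ for large $D$. Hence $|\hat{\mathcal J}(\mathcal P)-\mathcal J^\star|\le\varepsilon$. ∎
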